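# The Loss Functions of Equivalent Formulas in STL$_\nu$ and Other Scale-Invariant Differentiable Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differentiable logic STL$_\nu$ replaces min and max by non-associative approximations, so logically equivalent specifications may compile to different loss functions. We determine how different they can be. Fix any finite $\nu>0$ and any propositional formula $\varphi$, and rewrite $\varphi$ using only the laws of lattices with De Morgan negation. The positive multiples of the resulting functions are dense among all continuous, positively homogeneous functions whose sign is compatible with $\varphi$. Away from the coordinate hyperplanes, continuous gradients can be approximated as well.

This is an instance of a general criterion. Consider a continuous, sign-correct, scale-invariant conjunction that is bounded in magnitude by its larger argument and satisfies a mild differentiability condition. It has the above density property, for uniform convergence on bounded sets, if and only if it preserves neither the information order nor a geometric grid. In particular, every binary operator satisfying the six design axioms of Varnai and Dimarogonas has the property unless it preserves a grid. We obtain no upper bound on the size of the rewritten formulas.

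## 1 Introduction

A differentiable logic (DL) translates a specification into a real-valued function that a learning algorithm can optimise. We call this function its *loss*, although under our conventions larger values are better.

Affeldt et al. [1] compare DLs by their algebraic, analytic and proof-theoretic properties. One outcome is a contrast between two versions of the logic of Varnai and Dimarogonas [2]. The logic STL$_\infty$ interprets conjunction by $\min$. It satisfies the lattice laws but fails *shadow-lifting*, the requirement that a conjunction of equal nonzero values has positive partial derivatives. The logic STL$_\nu$ is shadow-lifting and converges to STL$_\infty$ as $\nu\to\infty$, but violates the lattice laws.

**Example 1.1.** The formulas $x\wedge y$ and $(x\wedge y)\wedge y$ are equal in every lattice. For $\nu=1$ and $(x,y)=(1,2)$, their STL$_\nu$ values are approximately $1.27$ and $1.53$.

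Some discrepancy is unavoidable, since no conjunction is idempotent, associative and shadow-lifting at once [2]. One might still hope that the losses of equivalent formulas resemble one another, at least for large $\nu$. For instance, improving a violated conjunct might always improve the conjunction.

*What does the logical content of a specification determine about its loss?* We show that, up to rescaling and approximation, in STL$_\nu$ it determines only the sign. Our contributions are as follows.

1. For every finite $\nu>0$, we identify the closure of the set of rescaled STL$_\nu$ losses of the formulas equivalent to a given one. We do so both for values and for gradients.
2. For a class of scale-invariant conjunctions that contains all binary operators satisfying the axioms of [2], we prove that there are exactly two obstructions to this behaviour.
3. We examine the strengthening of shadow-lifting suggested in [1, Future work], in which the arguments need not be equal. For idempotent conjunctions in our class, it removes both obstructions.

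Section 2 fixes the definitions and Section 3 states the results. Sections 4 and 5 contain the algebraic and analytic parts of the proof, which Section 6 combines. Section 7 treats concrete logics, Section 8 discusses related work, and Section 9 concludes.

## 2 Preliminaries on scale-invariant differentiable logics

**Definition 2.1 (Syntax and semantics).** Formulas in the variables $x_1,\dots,x_d$ are given by
$$\varphi::=x_i\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi .$$
A *conjunction* is a binary operation $\wedge$ on $\mathbb R$. Together with $\neg x=-x$ and $x\vee y=-((-x)\wedge(-y))$, it assigns to each formula a function $[\![\varphi]\!]:\mathbb R^d\to\mathbb R$. When the conjunction is $\min$, we write $[\![\varphi]\!]_\infty$.

Between real numbers, $\wedge$ and $\vee$ always denote the chosen operations. Minima and maxima are written out.

**Definition 2.2 (Admissible conjunction).** A conjunction is *admissible* if:

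- **(A1)** it is continuous, and $x\wedge y$ has the same sign (positive, zero or negative) as $\min(x,y)$;
- **(A2)** $\lambda x\wedge\lambda y=\lambda(x\wedge y)$ for all $\lambda>0$;
- **(A3)** $|x\wedge y|\le\max(|x|,|y|)$;
- **(A4)** it is differentiable on $\{xy\ne0\}$, with continuous gradient on $\{xy\neq0,\ x\ne y\}$.

It is *smooth* if it is moreover $C^2$ on $\{xy\ne0\}$.

Put $\Omega=(\mathbb R\setminus\{0\})^d$. For an admissible conjunction, $[\![\varphi]\!]$ is continuous and positively homogeneous, and has the same sign as $[\![\varphi]\!]_\infty$. In particular, it has no zeros in $\Omega$. For a smooth conjunction it is therefore $C^2$ on $\Omega$.

**Definition 2.3 (STL$_\nu$ [1, 2]).** Let $0<\nu<\infty$. The binary conjunction of STL$_\nu$ is commutative and vanishes when $\min(x,y)=0$. For $x\le y$ with $x\neq0$, put $t=(y-x)/x$. Then
$$
x\wedge y=x\Big(1+\frac{t}{1+e^{\nu t}}\Big)\quad\text{if }x>0,
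\qquad
x\wedge y=x\,\frac{1+e^{(1+\nu)t}}{1+e^{\nu t}}\quad\text{if }x<0. \tag{1}
$$

**Definition 2.4 (Equivalence).** We write $\varphi\approx\psi$ if this equation follows from commutativity, associativity and absorption for $\wedge$ and $\vee$, double negation, and the De Morgan laws. These are axioms R1–R6 and N2–N4 of [1].

Equivalent formulas have the same STL$_\infty$ semantics. Let
$$\tau=(x_1\vee\neg x_1)\vee\dots\vee(x_d\vee\neg x_d),$$
with any fixed bracketing. Every formula $\chi$ in $x_1,\dots,x_d$ is equivalent to a lattice term in literals, and every literal lies between $\neg\tau$ and $\tau$ in the lattice order. Hence
$$
\chi\wedge\tau\approx\chi,\qquad \chi\vee\neg\tau\approx\chi,\qquad \chi\vee\tau\approx\tau,\qquad \chi\wedge\neg\tau\approx\neg\tau. \tag{2}
$$

## 3 Overview of the approach and main results

### 3.1 Universality and its obstructions

Let $S$ be the unit sphere of $\mathbb R^d$. We use two function spaces:

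- $X^0$ consists of the continuous $f:\mathbb R^d\to\mathbb R$ with $f(\lambda x)=\lambda f(x)$ for $\lambda>0$. Convergence is uniform convergence on $S$.
- $X^1$ consists of the $f\in X^0$ that are $C^1$ on $\Omega$. Convergence also requires the gradients to converge uniformly on compact subsets of $\Omega$.

The functions whose sign is compatible with $\varphi$ form the closed cone
$$
C_\varphi=\{f\in X^0:\ f\ge0\text{ where }[\![\varphi]\!]_\infty\ge0,\ \ f\le0\text{ where }[\![\varphi]\!]_\infty\le0\}.
$$
For an admissible conjunction, it contains the set
$$
R_\varphi=\{\lambda[\![\psi]\!]:\ \lambda>0,\ \psi\text{ a formula in }x_1,\dots,x_d,\ \psi\approx\varphi\}.
$$
The overall factor $\lambda$ is needed because of (A3). It changes neither the optima nor the direction of the gradient.

**Definition 3.1.** An admissible conjunction is *universal* if, for every $d\ge1$ and every $\varphi$ in $x_1,\dots,x_d$, the closure of $R_\varphi$ in $X^0$ is $C_\varphi$.

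**Definition 3.2.** The *information order* is defined by $x\sqsubseteq x'$ if $x$ lies in the closed interval between $0$ and $x'$. A conjunction *preserves* it if $x\sqsubseteq x'$ and $y\sqsubseteq y'$ imply $x\wedge y\sqsubseteq x'\wedge y'$.

A *grid* is a set $\Gamma_q=\{\pm q^k:k\in\mathbb Z\}$ with $0<q\le1$. A conjunction *preserves* $\Gamma_q$ if $\Gamma_q$ is closed under it.

**Theorem 3.1 (Criterion).** *An admissible conjunction is universal if and only if it preserves neither the information order nor any grid. If it is universal and smooth, then for every $\varphi$ the closure of $R_\varphi$ in $X^1$ is $C_\varphi\cap X^1$.*

For a binary operator, the six axioms of Varnai and Dimarogonas [2, Properties 1–6] are:

1. soundness: $x\wedge y\ge0$ if and only if $x,y\ge0$;
2. idempotence and commutativity;
3. weak smoothness: continuity, with a continuous gradient off the diagonal;
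4. shadow-lifting: both partial derivatives exist and are positive at $(p,p)$ for $p\ne0$;
5. $\min(x,y)\le x\wedge y\le\max(x,y)$;
6. scale-invariance, as in (A2).

**Theorem 3.2 (Instances).**

1. *A binary operator satisfying the six axioms is admissible, and it is universal unless it preserves a grid. In particular, it is universal if $x\wedge y>\min(x,y)$ whenever $x\ne y$ and $\min(x,y)\ne0$.*
2. *For every $0<\nu<\infty$, the conjunction of STL$_\nu$ is smooth and universal.*
3. *An idempotent admissible conjunction is universal if both its partial derivatives are positive throughout $\{xy\ne0\}$.*

For STL$_\nu$, the closure is unchanged if we also allow the $M$-ary connectives of [1], or if we replace $\approx$ by equality of STL$_\infty$ semantics. Both changes enlarge $R_\varphi$ only within $C_\varphi$.

### 3.2 Necessity and plan of the proof

*Proof of the "only if" part of Theorem 3.1.* Suppose that $\wedge$ preserves $\sqsubseteq$. Negation and positive scaling do too, and $\sqsubseteq$ is a closed relation. Hence every function in the closure of $R_\varphi$ preserves it. But
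$$f(x,y)=\min(x,y)\,\frac{x^2}{x^2+y^2}$$
belongs to $C_{x\wedge y}$ and has $f(1,1)>f(1,2)>0$.

Suppose instead that $\wedge$ preserves $\Gamma_q$, and take $d=1$. For $f\in R_x$, the ratio $f(1)/|f(-1)|$ lies in the closed discrete subset $q^{\mathbb Z}$ of $(0,\infty)$. In $C_x$ every positive ratio occurs. ∎

For the converse, the absence of a grid lets us simulate multiplication by positive constants (Section 4). A failure to preserve $\sqsubseteq$ supplies a negative derivative, from which we recover subtraction and then all continuous operations on logarithms of magnitudes (Section 5). Absorption attaches the resulting magnitudes to the sign of $\varphi$ (Section 6).

**Convention.** In Sections 4–6, the conjunction is admissible and preserves neither $\sqsubseteq$ nor any grid. We fix $r\in\{0,1\}$, where $r=1$ is allowed only for a smooth conjunction.

## 4 Algebraic properties: scaling by lattice laws

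Let $\Sigma$ be the set of $\lambda>0$ for which some one-variable formula $\psi\approx x$ satisfies $[\![\psi]\!](x)=\lambda x$ for all $x$. It contains $1$ and, by substitution, is closed under products.

**Lemma 4.1.** *The group $\widehat\Sigma=\{\lambda/\lambda':\lambda,\lambda'\in\Sigma\}$ is dense in $(0,\infty)$.*

*Proof.* Let $G$ be the set of positive values $[\![\chi]\!](1)$ of one-variable formulas. It is closed under products by (A2), and $\Sigma\subseteq G\subseteq(0,1]$ by (A3).

The set $\pm G$ is closed under $\wedge$. Taking common denominators and using (A2), so is $\pm\widehat G$, where $\widehat G$ is the group of quotients of $G$. Since no grid is preserved, $\widehat G$ is neither trivial nor cyclic, and so it is dense. In particular, $G$ has arbitrarily small elements.

Let $\tau=x\vee\neg x$ and $c_\pm=[\![\tau]\!](\pm1)>0$. Take $\gamma=[\![\chi]\!](1)\in G$, and take $\lambda\in\Sigma$ with witness $\psi$. Then $[\![\chi(\tau)]\!]=\gamma[\![\tau]\!]$. By (2), $\chi(\tau)$ is equivalent to $\tau$ or to $\neg\tau$, and its sign shows that it is the former. Thus
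$$\xi=\psi\wedge\chi(\tau)\approx x .$$
The function $[\![\xi]\!]$ multiplies positive arguments by $a=\lambda\wedge\gamma c_+$ and negative arguments by $b=|(-\lambda)\wedge\gamma c_-|$. The formula $\neg\xi(\neg\xi(x))\approx x$ therefore multiplies every argument by $ab$. Consequently,
$$
ab=\lambda^2\,\Psi(\gamma/\lambda)\in\Sigma,\qquad\text{where }\Psi(s)=(1\wedge c_+s)\,|(-1)\wedge c_-s|. \tag{3}
$$
The function $\Psi$ is continuous and positive on $(0,\infty)$, and tends to $0$ as $s\to0$. Taking $\lambda=1$ and $\gamma$ small gives some $\lambda_0\in\Sigma$ with $\lambda_0<1$.

Every element of $H=G\lambda_0^{\mathbb Z}$ has the form $\gamma/\lambda$ with $\gamma\in G$ and $\lambda\in\Sigma$. The image of $H$ in the circle group $(0,\infty)/\lambda_0^{\mathbb Z}$ is a subsemigroup, so its closure is a subgroup. That subgroup contains the image of $\widehat G$, and so is the whole circle. Hence $H$ is dense in $(0,\infty)$.

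By (3), the closure of $\widehat\Sigma$ contains the range of $\Psi$, which is a nondegenerate interval. A closed subgroup containing an interval is all of $(0,\infty)$. ∎

A *weighted formula* may also use unary connectives that multiply by positive constants. Its *erasure* is obtained by deleting them. Let $B_\varphi$ be the closure in $X^r$ of the set of functions of weighted formulas whose erasure is equivalent to $\varphi$.

**Lemma 4.2.** *$B_\varphi$ is the closure of $R_\varphi$ in $X^r$.*

*Proof.* Clearly $R_\varphi\subseteq B_\varphi$. Conversely, (A2) lets us push all weights to the leaves. The function of a weighted formula then has the form
$$[\![\chi]\!](\lambda_1x_{i_1},\dots,\lambda_mx_{i_m}),\qquad\text{with }\chi(x_{i_1},\dots,x_{i_m})\approx\varphi .$$
This element of $X^r$ depends continuously on the positive numbers $\lambda_j$. By Lemma 4.1 we may therefore assume $\lambda_j=\mu_j/\mu$ with $\mu,\mu_j\in\Sigma$. Let $\psi_j$ witness $\mu_j\in\Sigma$. The function is then $\mu^{-1}[\![\psi]\!]$ for
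$$\psi=\chi(\psi_1(x_{i_1}),\dots,\psi_m(x_{i_m}))\approx\varphi. \qquad ∎$$

Each $B_\varphi$ is closed under positive scaling. Passing to limits also gives the following. If $f\in B_\varphi$ and $g\in B_\chi$ have no zeros in $\Omega$, then
$$
-f\in B_{\neg\varphi},\qquad f\wedge g\in B_{\varphi\wedge\chi},\qquad f\vee g\in B_{\varphi\vee\chi}. \tag{4}
$$
The condition on zeros ensures that the gradients converge when $r=1$.

## 5 Analytic properties: the conjunction in logarithmic coordinates

In this section, spaces $C^r(U)$ carry the topology of $C^r$ convergence on compact subsets. For the four choices of signs, put
$$F_{\pm\pm}(a,b)=\log\big|(\pm e^a)\wedge(\pm e^b)\big| .$$
By (A2), each satisfies $F(a+t,b+t)=F(a,b)+t$.

Let $L_m$ be the smallest set of functions $\mathbb R^m\to\mathbb R$ that contains $0$ and the coordinates, and is closed under adding constants and applying the four operations $F_{\pm\pm}$. These sets are closed under composition. Their elements are differentiable, and are $C^2$ when $r=1$.

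**Theorem 5.1.** *$L_m$ is dense in $C^r(\mathbb R^m)$ for every $m\ge1$.*

Addition of functions is not among the generators. Our substitute is the rule
$$
k\in L_1,\quad f,g\in L_m\quad\Longrightarrow\quad f+k(g-f)\in L_m. \tag{5}
$$
It follows by induction on the construction of $k$, because the generating operations commute with translations.

We use three elements of $L_1$.

- Let $\sigma(s)=F_{--}(0,s)$. By (A1) and (A2), $\sigma(s)$ has a finite limit $\sigma_-$ as $s\to-\infty$, and $\sigma(s)-s$ has a finite limit as $s\to+\infty$.
- By the mean value theorem and Darboux's theorem, $\sigma'$ takes every value in $(0,1)$. Choose $s_0\ne0$ with $\alpha=\sigma'(s_0)\in(0,1)$, and put $\rho(s)=\sigma(s+s_0)-\sigma(s_0)$. Then $\rho$ is $C^1$ near $0$, with $\rho(0)=0$ and $\rho'(0)=\alpha$.
- There is $\omega\in L_1$ with $\omega(0)=0$ and $\beta=\omega'(0)<0$. Otherwise every $F_{\pm\pm}$ would be nondecreasing in each variable. By continuity, $|x\wedge y|$ would be nondecreasing in $|x|$ and $|y|$ on each closed quadrant. By (A1), the conjunction would then preserve $\sqsubseteq$.

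### 5.1 Infinitesimal operations

Let $(\varepsilon_n)$ be a positive sequence tending to $0$, to be chosen in Lemma 5.3, and let $U$ be an open interval. A sequence $(v_n)$ in $C^r(U)$ is *realisable* if, for every compact interval $I\subset U$, it is bounded in $C^r(I)$ and there are $k_n\in L_1$ with
$$\|v_n-k_n/\varepsilon_n\|_{C^r(I)}\to0 .$$
Let $V(U)$ consist of those $v$ for which the constant sequence $(v)$ is realisable.

**Lemma 5.2.**

1. *The realisable sequences form a vector space, and $V(U)$ is a closed subspace of $C^r(U)$ containing the constants.*
2. *Let $v\in V(U)$, and let $k:U'\to U$ be a limit in $C^r(U')$ of elements of $L_1$. Then $v\circ k\in V(U')$. In particular, this applies to translations.*
3. *If $U'$ has compact closure in $U$, every $v\in V(U)$ is a limit in $C^r(U')$ of $C^\infty$ elements of $V(U')$.*

*Proof.* (1) Let $E$ be the set of $\gamma\in\mathbb R$ such that $((1-\gamma)v_n+\gamma w_n)$ is realisable whenever $(v_n)$ and $(w_n)$ are. It is closed and contains $0$ and $1$. If it contains $a,b,\gamma$, then it contains $(1-\gamma)a+\gamma b$.

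Let $k_n,l_n$ realise $v_n,w_n$ on $I$, and let $h$ be $\rho$ or $\omega$. Since $l_n-k_n=O(\varepsilon_n)$ in $C^r(I)$,
$$k_n+h(l_n-k_n)=k_n+h'(0)(l_n-k_n)+o(\varepsilon_n)\quad\text{in }C^r(I).$$
The left side belongs to $L_1$ by (5), so $\alpha,\beta\in E$. As $0<\alpha<1$, the closed set $E$ is an interval. As $\beta<0$, it has neither a largest nor a smallest element. Thus $E=\mathbb R$.

The realisable sequences therefore form an affine space containing $0$. Closedness of $V(U)$ follows from the triangle inequality, and a constant $c$ is realised by $k_n=\varepsilon_nc$.

(2) For $k\in L_1$, compose the functions realising $v$ with $k$. In general, approximate $k$ on a relatively compact subinterval of $U'$ and use closedness.

(3) A mollification of $v$ is a $C^r$ limit of linear combinations of small translates of $v$. Apply (1) and (2). ∎

**Lemma 5.3.** *The sequence $(\varepsilon_n)$ can be chosen so that, for some $\delta>0$, the space $V((-\delta,\delta))$ contains a $C^2$ function $\kappa$ with $\kappa'>0$.*

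*Proof.* Choose $\delta>0$ and $c<1$ such that $\rho$ is $C^1$ and $0<\rho'\le c$ on $[-\delta,\delta]$. On this interval the iterates satisfy $|\rho^j|\le c^j\delta$ and $0<(\rho^j)'\le c^j$.

*Case $r=1$.* We use the Koenigs linearisation. Put $\varepsilon_n=\alpha^n$ and $\kappa_n=\rho^n/\alpha^n$. Then $\kappa_n(0)=0$ and $\kappa_n'(0)=1$, and
$$(\log\kappa_n')'=\sum_{j<n}\Big(\frac{\rho''}{\rho'}\circ\rho^j\Big)\,(\rho^j)'$$
converges uniformly. Hence $\kappa_n$ converges in $C^2$ to a function $\kappa$ with $\kappa'>0$.

*Case $r=0$.* Put $\varepsilon_n=\rho^n(\delta)-\rho^n(-\delta)$ and $\kappa_n=\rho^n/\varepsilon_n$. On $[-\delta,\delta]$, the function $\kappa_n$ is increasing, vanishes at $0$, and has total increase $1$. For $a=\rho(-\delta)$ and $b=\rho(\delta)$,
$$\kappa_n(b)-\kappa_n(a)=\varepsilon_{n+1}/\varepsilon_n\to\alpha .$$
Choose $h>0$ with $-\delta<a-h$ and $b+h<\delta$. On $U=(-\delta,\delta-h)$, define
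$$v_n(s)=\frac1h\int_0^h\kappa_n(s+t)\,dt .$$
By monotonicity, $v_n(s)$ is within $1/N$ of $N^{-1}\sum_{j<N}\kappa_n(s+jh/N)$. For each fixed $N$, the latter sequence is realisable by Lemma 5.2(1). Hence $(v_n)$ is realisable.

The $v_n$ are uniformly bounded and $(1/h)$-Lipschitz, and $v_n(b)-v_n(a-h)\ge\kappa_n(b)-\kappa_n(a)$. A subsequence therefore converges uniformly to a nonconstant function $v$. Replace $(\varepsilon_n)$ by the corresponding subsequence, so that $v\in V(U)$. By Lemma 5.2(3), some $V(U')$ contains a nonconstant $C^\infty$ function. Translating it, changing its sign if necessary, and restricting it to a smaller interval gives $\kappa$. ∎

We now fix $(\varepsilon_n)$, $\delta$ and $\kappa$. Elements of $V$ can be used as vector fields.

**Lemma 5.4.** *Let $v\in V(U)$, and put $\check v(s)=v(-s)$ on $-U$.*

1. *If $U=-U$ and $w\in V(U)$ is $C^2$, then $w'\check v\in V(U)$.*
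2. *Suppose that $v$ is $C^2$, and that the flow $\Phi_t$ of $\check v$ in $-U$ is defined on a compact interval $I$ for $0\le t\le T$. Then $\Phi_T$ is a $C^r(I)$ limit of elements of $L_1$.*

*Proof.* Let $I'\subset-U$ be a compact interval, and let $k_n$ realise $v$ on $-I'$. By (5), the function $j_n(s)=s+k_n(-s)$ belongs to $L_1$. It satisfies
$$j_n=\mathrm{id}+\varepsilon_nd_n,\qquad d_n\to\check v\ \text{ in }C^r(I').$$

(1) For large $n$ we have $j_n(I')\subset U$. By Lemma 5.2, the function
$$\frac{w(j_n(s))-w(s)}{\varepsilon_n}=d_n(s)\int_0^1w'\big(s+t\varepsilon_nd_n(s)\big)\,dt$$
belongs to $V(\operatorname{int}I')$. It converges to $w'\check v$ in $C^r(I')$. Since $I'$ is arbitrary, $w'\check v\in V(U)$.

(2) Choose $I'$ so that its interior contains all the trajectories in question. Let $N=\lfloor T/\varepsilon_n\rfloor$ and $D_i=\sup_I|j_n^i-\Phi_{i\varepsilon_n}|$. As long as the iterates remain in $I'$,
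$$D_{i+1}\le(1+C\varepsilon_n)D_i+o(\varepsilon_n),$$
with $C$ and the error term independent of $i<N$. By induction, for large $n$ the iterates remain in $I'$, and $\max_{i\le N}D_i\to0$. Thus $j_n^N\to\Phi_T$ uniformly. If $r=1$, then also, uniformly on $I$,
$$\log(j_n^N)'=\sum_{i<N}\log\big(1+\varepsilon_n\,d_n'\circ j_n^i\big)\longrightarrow\int_0^T\check v'\circ\Phi_t\,dt=\log\Phi_T'. \qquad ∎$$

### 5.2 Density on a small interval

Call an open interval $U$ *full* if $V(U)=C^r(U)$. Translates and open subintervals of full intervals are full.

**Lemma 5.5.** *Some nonempty open interval is full.*

*Proof.* Put $p=\kappa''(0)/\kappa'(0)$. We claim that, for some open interval $U\ni0$, there is a $C^2$ function $w\in V(U)$ with $w''(0)\ne p\,w'(0)$.

Suppose not. By translation, every $C^2$ element of every $V(U)$ solves $w''=pw'$. The solution space is two-dimensional, hence closed. By Lemma 5.2(3), every element of every $V(U)$ is therefore a solution.

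This applies to $\kappa$. It also applies to $s\mapsto\kappa(k(s)-k(b))$ near $b$, for all $k\in L_1$ and $b\in\mathbb R$. Since $\kappa$ is a $C^2$ diffeomorphism onto its image, every $k\in L_1$ is $C^2$, and the chain rule gives
$$k''=p\,k'(1-k')\quad\text{on }\mathbb R .$$
If $p=0$, then $\sigma$ is affine, contrary to its behaviour at $\pm\infty$. If $p\ne0$, solving this logistic equation for $\omega'$ gives
$$\omega'(s)=\frac{\beta e^{ps}}{1-\beta+\beta e^{ps}} .$$
As $\beta<0$, this blows up at a finite value of $s$, which is impossible. The claim follows.

Take such a $w$, with $U\subseteq(-\delta,\delta)$ symmetric. Applying Lemma 5.4(1) first with $\kappa$ and then with $w$ shows that $V(U)$ is closed under multiplication by
$$g(s)=w'(s)\,\kappa'(-s).$$
Now $g'(0)=w''(0)\kappa'(0)-w'(0)\kappa''(0)\ne0$. After shrinking $U$, the function $g$ is a $C^1$ diffeomorphism onto its image. The space $V(U)$ contains $1$, and hence all polynomials in $g$. These are dense in $C^r(U)$. ∎

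### 5.3 Density on the whole line

**Lemma 5.6.** *$V(\mathbb R)=C^r(\mathbb R)$.*

*Proof.* Let $\ell>0$ be the supremum of the lengths of full intervals. It suffices to show that $\ell=\infty$. Suppose that $\ell<\infty$.

Let $t_*$ be the least number with $|\sigma(t_*)-\sigma_-|=\delta/2$. There is $t\le t_*$ with $\sigma(t)\ne\sigma(t-\ell)$, since otherwise $\sigma(t_*)=\lim_j\sigma(t_*-j\ell)=\sigma_-$. By Lemma 5.2(2), the function
$$s\longmapsto\kappa\big(\sigma(s+t)-\sigma_-\big)$$
belongs to $V(U)$ for an open interval $U\supset[-\ell,0]$. It takes different values at $-\ell$ and $0$. After shrinking $U$, mollifying and possibly changing sign, we obtain a $C^\infty$ function $v\in V(U)$ with $v(-\ell)<v(0)$.

For small $T>0$, the flow of $\check v$ satisfies $\Phi_T(\ell)-\Phi_T(0)<\ell$. Hence $\Phi_T$ maps some open interval $U'\supset[0,\ell]$ diffeomorphically onto an interval $U''$ of length less than $\ell$. The interval $U''$ is full.

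Every $f\in C^r(U')$ equals $(f\circ\Phi_T^{-1})\circ\Phi_T$, so it belongs to $V(U')$ by Lemmas 5.4(2) and 5.2(2). Thus $U'$ is full and longer than $\ell$, a contradiction. ∎

*Proof of Theorem 5.1.* The closures $\overline{L_m}$ are closed under composition and satisfy (5).

By Lemmas 5.6 and 5.4(2), applied to linear vector fields, $\overline{L_1}$ contains $s\mapsto cs$ for every $c>0$. By (5) with $f(s)=s$ and $g=0$, it also contains $s\mapsto(1-c)s$. It therefore contains every linear map.

It follows that $\overline{L_m}$ is closed under scalar multiplication and, by (5) with $k(s)=s/2$, under midpoints. So it is a vector space. In particular $V(\mathbb R)\subseteq\overline{L_1}$, and hence $s\mapsto s^2$ lies in $\overline{L_1}$. Thus $\overline{L_m}$ is an algebra containing the constants and the coordinates. Polynomials are dense in $C^r(\mathbb R^m)$. ∎

## 6 From logarithmic coordinates to formulas

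### 6.1 Nonnegative functions

Put $u=[\![\tau]\!]$. This function is positive away from the origin.

**Lemma 6.1.** *Every nonnegative $g\in X^r$ belongs to $B_\tau$.*

*Proof.* Let $Y^r$ be the space of continuous functions on $\mathbb R^d\setminus\{0\}$ that are constant on rays and $C^r$ on $\Omega$, with convergence defined as in $X^r$. Put
$$W=\{w\in Y^r:\ ue^w\in B_\tau\}.$$
It suffices to prove $W=Y^r$. Indeed, this gives $g+\eta u\in B_\tau$ for every $\eta>0$.

*Closure properties.* The set $W$ is closed, contains $0$, and is closed under adding constants. It is also closed under the four operations $F_{\pm\pm}$. This follows from (4), since the formulas
$$\tau\wedge\tau,\qquad\neg(\neg\tau\wedge\tau),\qquad\neg(\tau\wedge\neg\tau),\qquad\neg(\neg\tau\wedge\neg\tau)$$
are all equivalent to $\tau$. Elements of $W$ are bounded, so Theorem 5.1 shows that $W$ is closed under every $C^r$ operation $\mathbb R^m\to\mathbb R$. In particular, it is an algebra containing the constants.

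*Separation of points.* Let $\theta(s)=1\vee s$. This function is continuous and positive, and $\theta(s)=s\,(s^{-1}\vee1)\to\infty$ as $s\to\infty$. By (2), for every weighted formula $\chi$ and every real $\lambda\ne0$,
$$\log\theta\big(\lambda[\![\chi]\!]/u\big)=\log\frac{u\vee\lambda[\![\chi]\!]}{u}\in W. \tag{6}$$
If $|a|>|b|$, then $\theta(\lambda a)\ne\theta(\lambda b)$ for some $\lambda\ne0$. Otherwise $\theta(s)=\theta(sb/a)$ for all $s$, and iteration would make $\theta$ constant. To separate distinct points $x,y\in S$, it is therefore enough to find $\chi$ such that $|[\![\chi]\!]|/u$ takes different values at them.

For some $i$, the numbers $a=x_i/u(x)$ and $b=y_i/u(y)$ differ. If $|a|\ne|b|$, take the $i$th variable as $\chi$. Otherwise we may assume $a=-b>0$. Take the conjunction of the $i$th variable with $\mu\tau$. The two ratios are then $a\wedge\mu$ and $b\wedge\mu$. As $\mu\to0^+$, they tend to $0$ and to $b\wedge0<0$, so a small $\mu$ works.

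By the Stone–Weierstrass theorem, $W$ is uniformly dense in $Y^0$. This finishes the case $r=0$.

*Gradients.* Let $r=1$ and $w\in Y^1$. Choose $s_1>0$ with $\theta'(s_1)\ne0$. Given $x\in S\cap\Omega$, choose $\lambda_i$ with $\lambda_ix_i/u(x)=s_1$. For $z$ near $x$, the number $z_i/u(z)$ is a $C^1$ function of
$$w_i(z)=\log\theta(\lambda_iz_i/u(z)),$$
and $w_i\in W$ by (6). Since $w(z)=w(z/u(z))$, the function $w$ agrees near $x$ with a $C^1$ function of $w_1,\dots,w_d$. Hence it agrees near $x$ with an element of $W$.

Every finite open cover of $S$ has a subordinate partition of unity in $W$. To see this, take a continuous one with $N$ members, and approximate each member within $1/(4N)$ by an element of $W$. Compose these with a smooth nonnegative function vanishing exactly on $(-\infty,1/(2N)]$, and divide by their sum.

Now let $Q\subset S\cap\Omega$ be compact and let $\eta>0$. Cover $S$ by finitely many open sets of two kinds: sets on which $w$ agrees with an element of $W$, and sets disjoint from $Q$ on which $w$ is within $\eta$ of a constant. Gluing with a partition of unity gives an element of $W$ that is within $\eta$ of $w$ and equals $w$ near $Q$. As $W$ is closed, $w\in W$. ∎

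### 6.2 Attaching the sign

**Lemma 6.2.** *$B_\varphi=C_\varphi\cap X^r$ for every formula $\varphi$.*

*Proof.* The inclusion from left to right follows from (A1). For the converse, put $v=[\![\varphi]\!]$. Let $Z$ be the space of bounded continuous functions on $\{v\ne0\}$ that are constant on rays and $C^r$ on $\Omega$. Products such as $ve^z$ with $z\in Z$ are extended by $0$ on $\{v=0\}$, and then belong to $X^r$.

Call $z\in Z$ a *multiplier* if $ge^z\in B_\varphi$ for every $g\in B_\varphi$ that has exactly the sign of $v$. Constants are multipliers, and so are sums of multipliers. We show that every element of $Z$ is one.

For such a $g$ and any $y\in Z$, the function $P=|g|e^y$ belongs to $B_\tau$ by Lemma 6.1, and has no zeros in $\Omega$. By (2) and (4), both $g\wedge P$ and $g\vee(-P)$ belong to $B_\varphi$. They have the form $ge^z$, with $z$ as follows.

| | $z$ on $\{v>0\}$ | $z$ on $\{v<0\}$ |
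|---|---|---|
| $g\wedge P$ | $F_{++}(0,y)$ | $F_{-+}(0,y)$ |
| $g\vee(-P)$ | $F_{-+}(0,y)$ | $F_{++}(0,y)$ |

The function $F_{++}(0,\cdot)$ is $C^1$ on $(-\infty,0)$ and tends to $-\infty$ at $-\infty$. It therefore maps some bounded open interval diffeomorphically onto an open interval $J$.

The values of $y$ on $\{v>0\}$ and on $\{v<0\}$ can be chosen independently. Use the first row with $y=0$ on $\{v<0\}$, use the second with $y=0$ on $\{v>0\}$, and add the two multipliers. This shows that every $z\in Z$ with values in $J'=J+F_{-+}(0,0)$ is a multiplier. For an arbitrary $z\in Z$, pick $c\in J'$ and write $z=N(c+z/N)-Nc$ with $N$ a large integer. Thus $z$ is a multiplier, and in particular $ve^z\in B_\varphi$.

Finally, let $f\in C_\varphi\cap X^r$. Since $f+\eta v\to f$ as $\eta\to0^+$, we may assume that $f$ has exactly the sign of $v$. For $\eta>0$, the function
$$f_\eta=v\,\frac{|f|+\eta u}{|v|+\eta u}$$
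has the form $ve^z$ with $z\in Z$, so it lies in $B_\varphi$. On $S$,
$$|f_\eta-f|=\frac{\eta u}{|v|+\eta u}\,\big||v|-|f|\big| .$$
This decreases pointwise to $0$ as $\eta\downarrow0$, because $f=0$ wherever $v=0$. By Dini's theorem the convergence is uniform. On compact subsets of $\Omega$, the function $|v|$ is bounded away from $0$, so the convergence is also in $C^r$. Hence $f\in B_\varphi$. ∎

Lemmas 4.2 and 6.2 complete the proof of Theorem 3.1.

## 7 Examples and applications in machine learning

### 7.1 Concrete conjunctions

*Proof of Theorem 3.2.* (1) Axioms 1, 3 and 5 give (A1), axiom 6 gives (A2), and axiom 5 gives (A3). Off the diagonal, (A4) follows from axiom 3. On the diagonal, differentiability follows from axiom 4 and the identity $x\wedge y=|x|\,(\operatorname{sign}x\wedge y/|x|)$.

We next repeat the argument of [2, Propositions 3 and 4]. The differentiable function $t\mapsto(t\wedge1)-t$ on $(-1,1)$ is nonnegative and vanishes at $0$, so its derivative there is $0$. Hence
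$$1\wedge y=y\,(y^{-1}\wedge1)\to1\quad\text{as }y\to\infty .$$
But $1\wedge y>1$ for $y$ slightly larger than $1$, by axioms 2 and 4. So $\sqsubseteq$ is not preserved, and Theorem 3.1 applies.

Under the additional strict inequality, $-1<(-1)\wedge1<0$, which excludes $\Gamma_1$. For $q<1$ and large $k$, we have $1<1\wedge q^{-k}<q^{-1}$, which excludes $\Gamma_q$.

(2) The conjunction of STL$_\nu$ satisfies the six axioms [2, Theorem 1], and the strict inequality is visible in (1). It remains to check smoothness.

Off the axes and the diagonal, the operation is analytic. Both expressions in (1) equal $x(1+t/2+O(t^2))$. Near a nonzero diagonal point, therefore, $x\wedge y=H(x+y,|x-y|)$ with $H$ analytic and $\partial_2H(\cdot,0)=0$. Split $H$ into its even and odd parts in the second variable. This writes $x\wedge y$ as an analytic function plus $|x-y|^3$ times an analytic function, which is $C^2$.

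(3) The magnitude $|(-1)\wedge y|$ is strictly decreasing for $y>0$, so $\sqsubseteq$ is not preserved. Strict monotonicity and idempotence give $-1<(-1)\wedge1<0$, and $q<q\wedge1<1$ for $0<q<1$. Hence no grid is preserved. ∎

**Example 7.1 (Both obstructions are needed).** Put $x\wedge y=\sqrt{xy}$ for $x,y>0$. Each row below extends this to a commutative, idempotent, smooth admissible conjunction.

| $x,y<0$ | $x<0\le y$ | Preserves $\sqsubseteq$ | Preserves a grid | Universal |
|---|---|---|---|---|
| $(x+y)/2$ | $x/2$ | yes | no | no |
| $(x^2+y^2)/(x+y)$ | $x$ | no | yes, $\Gamma_1$ | no |
| $(x+y)/2$ | $-x^2/(2(y-x))$ | no | no | yes |

The first row is a generalised-mean conjunction [6]. In the second, $(-1)\wedge0=-1$ while $(-1)\wedge(-\frac12)=-\frac56$. The third satisfies the hypothesis of Theorem 3.2(3).

### 7.2 Consequences for training

Shadow-lifting is meant to reward progress on each conjunct. Rewriting a specification can reverse this.

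**Corollary 7.1.** *Let $0<\nu<\infty$, and let $Q\subset\{x<0<y\}$ be compact. There is a formula $\psi\approx x\wedge y$ whose STL$_\nu$ semantics has both partial derivatives negative on $Q$, and satisfies $\partial_y[\![\psi]\!](p,p)<0$ for every $p\ne0$.*

*Proof.* Put $f_0=y^2/x$ on $\{x<0<y\}$ and $f_0=x^2/y$ on $\{xy>0\}$. This function has the sign of $x\wedge y$ and the required derivatives. A smooth cutoff that is constant on rays joins it to $[\![x\wedge y]\!]$. We obtain $f\in C_{x\wedge y}\cap X^1$ equal to $f_0$ near $Q\cup\{\pm(1,1)\}$. Apply Theorems 3.1 and 3.2, noting that gradients are constant on rays. ∎

The language of [1] also contains comparisons of constants, and the atom $0\le1$ has STL$_\nu$ value $1$. With this atom, homogeneity ceases to be a restriction.

**Corollary 7.2.** *Let $0<\nu<\infty$, and let $g:\mathbb R^d\to\mathbb R$ be continuous, with $g\ge0$ where $[\![\varphi]\!]_\infty\ge0$ and $g\le0$ where $[\![\varphi]\!]_\infty\le0$. On every compact set, $g$ is a uniform limit of functions $\lambda[\![\psi]\!]$, where $\lambda>0$ and $\psi\approx\varphi$ is an STL$_\nu$ formula that may contain the atom $0\le1$.*

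*Proof.* After multiplying by a nonnegative cutoff, we may assume that $g$ is bounded. Treat the new atom as a variable $x_0$. Define $f(x_0,x)=x_0\,g(x/x_0)$ for $x_0>0$, and $f(x_0,x)=0$ otherwise. Then $f\in C_\varphi$ in $d+1$ variables. Approximate $f$ by Theorem 3.2(2), and set $x_0=1$. ∎

For example, choose finitely many points at which $[\![\varphi]\!]_\infty<0$, and a function $g$ with strict local maxima there. Some equivalent specification then has a local optimum that violates $\varphi$ as close as we like to each chosen point.

## 8 Related work

Varnai and Dimarogonas [2] introduced the operator (1). They showed that shadow-lifting conflicts with associativity for idempotent operators, and that their six axioms force non-monotonicity. Affeldt et al. [1] completed and mechanised the proof of shadow-lifting, and studied the limit STL$_\infty$ algebraically. These results concern individual connectives and individual laws. Theorem 3.1 describes the cumulative effect of non-monotonicity on a whole equivalence class of formulas.

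It is well known that compositional losses depend on syntax. Van Krieken et al. [3] analyse the gradients of fuzzy connectives, and the semantic loss of Xu et al. [4] is designed to be invariant under logical equivalence. Quantitative Linear Logic [5] keeps associativity and monotonicity by giving up idempotence. Its soft connectives do not satisfy (A1) or (A2), so our criterion does not apply to them. We know of no earlier description of the closure of an equivalence class of losses for STL$_\nu$.

The question resembles the one McNaughton [7] answered for Łukasiewicz logic. The form of the answer, a list of relations that must not be preserved, follows Post's completeness criterion [8]. Preservation of the information order is a real-valued version of Kleene's regularity condition [9].

Several techniques in Section 5 are borrowed. Mollification of translates appears in Leshno et al. [10], and linearisation at a point of differentiability in Kidger and Lyons [11]. Flows of vector fields are used for universal approximation in [12, 13, 14]. The smooth case of Lemma 5.3 is the classical linearisation of Koenigs, in the real form due to Sternberg [16]. The approximation results just cited, and the recent results of Ismailov [15] on small generating sets, have addition, affine maps or flows available from the start. Here all of these must be recovered from a single conjunction and negation, within a fixed equivalence class.

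## 9 Conclusions and future work

For every finite $\nu>0$, rewriting a formula by the laws of lattices with De Morgan negation produces, up to rescaling and approximation, every continuous homogeneous STL$_\nu$ loss of compatible sign. Among admissible conjunctions, only preservation of the information order or of a grid prevents this. A guarantee about the shape of such a loss must therefore refer to the syntax of the specification, for example to a normal form or a depth bound. The proofs have not been mechanised.

**Future work.** Our argument gives no upper bound on the size of the rewritten formulas, and we make no claim about how much the losses of short formulas vary in practice.

Some depth is necessary for large $\nu$. Put $\epsilon=1/(e\nu)$ and assume $\epsilon<1$. Equation (1) and the inequality $|t|e^{-\nu|t|}\le\epsilon$ show that $(x\wedge y)/\min(x,y)$ lies in $[1-\epsilon,1+\epsilon]$ whenever it is defined. If binary connectives are nested to depth $D$ in $\psi$, induction gives
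$$(1-\epsilon)^D\le[\![\psi]\!]/[\![\psi]\!]_\infty\le(1+\epsilon)^D$$
wherever the denominator is nonzero. A fixed relative distortion thus needs depth at least proportional to $\nu$. We do not know whether depth $O(\nu)$ suffices for a fixed target and accuracy.

Our proof also uses negation and scale-invariance throughout. The corresponding closures for negation-free rewritings, and for conjunctions that are not scale-invariant, remain to be determined.
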